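# When Does A Good Reflectance Fit Relight Well?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of monotonic lobes fitted to one image of a sphere can be rendered under a new light. We ask whether a good fit implies a good rendering. We consider any finite number of lobes, with bounded total peak, whose directions are fixed nonnegative combinations of the source and view. The input source makes an angle $0<\theta\le 90^\circ$ with the camera, and only lit, visible pixels are observed.

Near the highlight, the answer depends sharply on the new source angle $\tilde\theta$. If $\tilde\theta<\theta$, the relit image is a bounded linear function of the input plus a smooth remainder, with bounds independent of the number and spacing of the lobes. If $\tilde\theta>\theta$, materials with arbitrarily close images can differ after relighting by an arbitrarily narrow glint of fixed contrast. For exactly equal images there is a second threshold: such glints are impossible if $\tan^2(\tilde\theta/2)-\tan^2(\theta/2)<1/2$, and they occur if this quantity exceeds $1/2$. For a Lambertian term plus any number of lobes of bounded width, relighting near the highlight is Hölder stable if and only if $\tilde\theta\le\theta$.

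## 1. Introduction

Chandraker and Ramamoorthi [2] model a single image of a homogeneous sphere as a sum of monotonic functions of projections of the normal. The directions they recover from measured materials are combinations of the source $\mathbf s$ and view $\mathbf v$, such as $\mathbf s+\mathbf v$, $2\mathbf s+\mathbf v$ and $4\mathbf s+3\mathbf v$. This suggests a way to relight: keep the functions and the coefficients, and substitute a new source.

The theory in [2] concerns uniqueness of the lobes. A user who wants to relight needs a different guarantee. The true number of lobes is unknown, nearby lobes may trade off against each other, and the fit is never exact. None of this matters if all good fits produce the same new picture. So we ask: *if two materials look alike under one light, must they look alike under another?*

We answer this for lobes directed between source and view, with bounded total peak and $0<\theta\le\pi/2$. Let $\Delta=\tan^2(\tilde\theta/2)-\tan^2(\theta/2)$. Near the relit highlight, two materials can differ as follows.

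| New source | Nearly equal inputs | Exactly equal inputs |
|---|---|---|
| $\Delta<0$ | small term plus smooth term | uniformly analytic term |
| $0<\Delta<1/2$ | sharp glint | uniformly analytic term |
| $\Delta>1/2$ | sharp glint | sharp glint |

The positive results hold uniformly in the number of lobes. The glints are produced by sequences of materials whose number of lobes grows. The smooth term need not be small, and in general it cannot be removed.

Within this model, our contributions are:

- A geometric test for the pixels whose fine detail is stably predicted, sharp apart from borderline cases, with a closed form when $\tilde\theta<\theta$ (Propositions 1, 2 and 4).
- An explicit linear operator that predicts this detail without fitting any lobes (Proposition 2).
- Hölder stability of the full prediction on those pixels, given a validation patch or, for $\tilde\theta<\theta$, non-Lambertian lobes of bounded width (Propositions 3 and 5).
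- The threshold $\Delta=1/2$ for noise-free images at the highlight (Propositions 6 and 7).

## 2. Related Work

Our model comes from [2], which demonstrates relighting experimentally but gives no error bound for it. Uniqueness of ridge decompositions up to polynomials is classical [1, 4], and identifiability of additive index models is treated in [18]. These results concern the terms of a fixed finite sum. They do not control the sum after its directions are moved.

The conditioning of inverse rendering under general illumination is analyzed in [12]. Single-image reflectometry with a bivariate BRDF is developed in [14], and measurement directions are optimized against a material database in [10]. We know of no earlier stability criterion or angular threshold for relighting with unknown lobes.

Our tools come from tomography. We use the ridge polynomial expansion of Logan and Shepp [9]. The idea that each singularity is either visible in the data or not is that of limited-angle tomography [6, 11], and [16] discusses the invisible functions that arise with finitely many angles. Our problem is the transposed one: an image is a backprojection, known on a sector, and we seek another backprojection of the same unknown data. Passing between two images without recovering what produced them resembles residual migration in seismology [5, 15]. The moment conditions of Section 5.1 resemble those describing non-radiative waves [3]. The cutoffs and contour shifts are standard in analytic microlocal analysis [7], and Hölder continuation under an a priori bound goes back to John [8].

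## 3. Representation

**Notation:** A tilde marks quantities under the new source. We write $\boldsymbol\omega(\phi)=(\cos\phi,\sin\phi)$ and $D$ for the closed unit disc. A *patch* is a compact convex subset of $D$ with nonempty interior. The norm of $W^{k,\infty}$ is the largest essential supremum of a derivative of order at most $k$. Constants $C,c>0$ may change from line to line. They may depend on the angles and patches, but never on the materials or on $k$. The symbol $O(L^{-\infty})$ means $O(L^{-p})$ for every $p$.

The Chebyshev polynomials are $T_l$ and $U_l$, and $\mathcal E_\eta=\{\cos\xi:|\operatorname{Im}\xi|\le\eta\}$ is a filled ellipse about $[-1,1]$. We use two facts due to Bernstein [13, 17]. A polynomial of degree at most $l$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{l\eta}$ on $\mathcal E_\eta$. A function holomorphic and bounded by $1$ on $\mathcal E_\eta$ is within $2e^{-l\eta}/(e^\eta-1)$ of a polynomial of degree at most $l$ on $[-1,1]$.

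**Materials:** A *material* is a finite list of labels $b_i\in[-1,1]$ and continuous nondecreasing profiles $f_i$ on $[0,1]$, with
$$f_i(0)=0,\qquad \sum_i f_i(1)\le 1 .$$
Under a source $\mathbf s$, the intensity at a lit, visible normal $\mathbf n$ is
$$\rho(\mathbf n)=\sum_i f_i(\boldsymbol\alpha_i^\top\mathbf n),\qquad \boldsymbol\alpha_i=\frac{(1+b_i)\mathbf s+(1-b_i)\mathbf v}{\|(1+b_i)\mathbf s+(1-b_i)\mathbf v\|}.\tag{1}$$
The labels $1,0,-1$ give the source, half-angle and view directions. Relighting replaces $\mathbf s$ by $\tilde{\mathbf s}$ in (1). This is our formalization of the procedure used in [2].

**Setup:** Throughout, $0<\theta\le\pi/2$ and $0<\tilde\theta<\pi$. Put
$$a=\tan(\theta/2),\qquad \tilde a=\tan(\tilde\theta/2),\qquad \lambda=\tilde a/a,\qquad \Delta=\tilde a^2-a^2 .$$
An input pixel is described by the components $\mathbf x\in D$ of its normal along the unit vectors parallel to $\mathbf s+\mathbf v$ and $\mathbf s-\mathbf v$. A relit pixel $\mathbf z\in D$ is described likewise, using $\tilde{\mathbf s}$. The lit, visible pixels form the sectors
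$$\Omega=\{(x,y)\in D:x>a|y|\},\qquad \tilde\Omega=\{(x,y)\in D:x>\tilde a|y|\}.$$
The relit *highlight* is $\mathbf z_h=(1,0)$, where the normal equals the new half-angle.

A lobe with label $b$ points along $\boldsymbol\omega(\phi)$, where $\phi=\arctan(ab)$ lies in $\Gamma=[-\theta/2,\theta/2]$. After relighting it points along $\boldsymbol\omega(\psi(\phi))$, where
$$\psi(\phi)=\arctan(\lambda\tan\phi),\qquad \psi'(\phi)=\frac{\lambda}{\cos^2\phi+\lambda^2\sin^2\phi}.$$
Let $\tau_{\mathbf z}(\phi)=\boldsymbol\omega(\psi(\phi))^\top\mathbf z$. The differences between the input images and between the relit images of two materials have the form
$$u(\mathbf x)=\sum_i g_i(\boldsymbol\omega(\phi_i)^\top\mathbf x),\qquad \tilde u(\mathbf z)=\sum_i g_i(\tau_{\mathbf z}(\phi_i)),\qquad \sum_i\|g_i\|_\infty\le2 .\tag{2}$$
We extend each $g_i$ by zero to $[-1,0]$. The fitting error is $\varepsilon=\|u\|_{L^2(\Omega)}$, with Lebesgue measure on $D$.

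It will sometimes help to use $b$ instead of $\phi$. For $\mathbf z=(x,y)$,
$$\frac{\tau_{\mathbf z}(\phi)}{\cos\phi}=G_{\mathbf z}(b):=(x+b\tilde ay)\,w(b),\qquad w(b)=\sqrt{\frac{1+a^2b^2}{1+\tilde a^2b^2}} .\tag{3}$$

**Glints:** A sequence of pairs of materials *forms a glint at* $\mathbf z_*$ if $\tilde u(\mathbf z_*)$ tends to a positive limit while $\tilde u(\mathbf z)\to0$ at every other point of $\tilde\Omega$.

## 4. Stability of Relighting

### 4.1. Two Basic Observations

**Remark 1.** *An exact fit need not relight exactly.*

The profiles $t/2$ on the labels $\pm1$ give the same input as the profile $t\cos(\theta/2)$ on the label $0$. The relit images are $x\cos(\tilde\theta/2)$ and $x\cos(\theta/2)$. So a general stability statement must allow a smooth remainder.

**Remark 2.** *Monotonicity of profiles restricts their differences only through total variation.*

Suppose $g_1,\dots,g_K$ are smooth, vanish at $0$, and have total variations summing to at most $V$. Then
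$$f_j^\pm(t)=\frac1{2(V+1)}\Big(\int_0^t\sqrt{g_j'^2+K^{-2}}\ \pm\ g_j(t)\Big)$$
are the profiles of two materials, and $f_j^+-f_j^-=g_j/(V+1)$. These profiles are smooth with positive derivative, so they satisfy conditions (L1)–(L4) of [2].

### 4.2. The Footprint of a Pixel

Define the *footprint* of a relit pixel $\mathbf z$ to be the curve
$$X_{\mathbf z}(\phi)=\tau_{\mathbf z}(\phi)\,\boldsymbol\omega(\phi)+\tau_{\mathbf z}'(\phi)\,\boldsymbol\omega'(\phi),\qquad\phi\in\Gamma .$$
At this point of the input plane, lobes near $\phi$ are evaluated at the same arguments as at $\mathbf z$, to first order. Indeed, the function $S(\phi)=\tau_{\mathbf z}(\phi)-\boldsymbol\omega(\phi)^\top\mathbf x$ satisfies
$$S^2+S'^2=\|X_{\mathbf z}(\phi)-\mathbf x\|^2 .\tag{4}$$
For $\mathbf z=r\boldsymbol\omega(\zeta)$ we also have
$$\|X_{\mathbf z}\|^2=r^2\big(\cos^2(\psi-\zeta)+\psi'^2\sin^2(\psi-\zeta)\big).\tag{5}$$

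Call $\mathbf z\in\tilde\Omega$ *covered* if, for each $\phi\in\Gamma$, the point $X_{\mathbf z}(\phi)$ lies in $\Omega$ and either $\|X_{\mathbf z}(\phi)\|<1$ or $\psi'(\phi)<1$. By (5), this condition is open in $(\mathbf z,\phi)$. Call $\mathbf z$ *exposed* if $X_{\mathbf z}(\phi)\notin\overline\Omega$ for some $\phi\in\Gamma$.

**Proposition 1.** *If $\tilde\theta>\theta$, the highlight is exposed. If $\tilde\theta<\theta$, put $d=\cos\tilde\theta-\cos\theta\in(0,1)$. Then a pixel of $\tilde\Omega$ with normal $\mathbf n$ is covered when*
$$d<\frac{\mathbf n^\top\tilde{\mathbf s}}{\mathbf n^\top\mathbf v}<\frac1d,\tag{6}$$
*and exposed when this ratio lies outside $[d,1/d]$. In particular, the highlight is covered.*

*Proof.* If $\tilde\theta>\theta$, then $\psi'(0)>1$, and (5) gives $\|X_{\mathbf z_h}(\phi)\|>1$ for small $\phi\ne0$.

Let $\tilde\theta<\theta$. Then $\psi'<1$ on $\Gamma$, because $\lambda<1$ and $\lambda\tan^2\phi<1$. Hence the footprint lies in $D$. By (3) and (4), the affine function $b\mapsto X_1+abX_2$ is the tangent to $G_{\mathbf z}$ at the label corresponding to $\phi$. So $X\in\Omega$ exactly when this tangent is positive at both $1$ and $-1$. By symmetry it suffices to examine $-1$.

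Write $A(b)=x+b\tilde ay$, which is positive on $[-1,1]$. The ratio in (6) is $A(1)/A(-1)$. The tangent at $b$ takes the value $w(b)\,[A(-1)-P(b)]$ at $-1$, where
$$P(b)=(1+b)A(b)\frac{w'(b)}{w(b)}=\frac{(a^2-\tilde a^2)\,b(1+b)A(b)}{(1+a^2b^2)(1+\tilde a^2b^2)},\qquad P(1)=dA(1).$$
If $A(-1)<dA(1)$, the pixel is therefore exposed.

Suppose $A(-1)>dA(1)$. We must show that $P(b)<A(-1)$, which is clear for $b\le0$. The pair $(A(-1),A(1))$ is a positive combination of $(1,0)$ and $(d,1)$, and $P$ is linear in this pair. For $(1,0)$, we have $P(b)\le b(1-b^2)/2<1$.

For $(d,1)$, we have $A'/A\ge(1-d)/2$. Since $a\le1$, we also have $2a^2b^2/(1+a^2b^2)\le b(1-\cos\theta)$, and likewise for $\tilde a$. Thus, on $(0,1]$,
$$\frac{bP'}{P}\ge 1+\frac b{1+b}+\frac{b(1-d)}2-b(2-\cos\theta-\cos\tilde\theta)\ge b\Big(\cos\theta+\cos\tilde\theta-\frac d2\Big)>0 .$$
So $P(b)\le P(1)=d$ for this pair. Combining the two cases proves the claim. $\square$

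### 4.3. Covered Pixels

We need a contour shift that tolerates a cutoff. Let $J\subset(-\pi/2,\pi/2)$ be a closed interval containing $\Gamma$ in its interior. For each $N\ge1$, there is a smooth $\chi$ supported in the interior of $J$, with $0\le\chi\le1$, with $\chi=1$ on $\Gamma$, and with $|\chi^{(j)}|\le(CN)^j$ for $j\le N$ [7, Section 1.4].

**Lemma 1.** *Let $V\in C^1(J)$ be real, and let $Z=\phi+i\eta V(\phi)$ for $\phi\in J$ and $0\le\eta\le\eta_0\le1$. Suppose $H$ is holomorphic near all these points and $|H(Z)|\le M(\eta)$ for $\eta>0$. Then, for $1\le p\le N$,*
$$\Big|\int\chi H\,d\phi\Big|\le C^N\Big(M(\eta_0)+\int_0^{\eta_0}\eta^{p-1}M(\eta)\,d\eta\Big),$$
*where $C$ depends only on $J$, $\Gamma$ and a bound for $\|V\|_{C^1}$.*

*Proof.* Put $\chi_\eta=\sum_{j<p}\chi^{(j)}(i\eta V)^j/j!$ and $I(\eta)=\int\chi_\eta H(Z)\,\partial_\phi Z\,d\phi$. Since $\partial_\eta[H(Z)\partial_\phi Z]=\partial_\phi[H(Z)\partial_\eta Z]$, integration by parts gives
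$$I'(\eta)=-i\int H(Z)\,V\,\chi^{(p)}\frac{(i\eta V)^{p-1}}{(p-1)!}\,d\phi .$$
Now $(CN)^j/j!\le e^{CN}$ for every $j$. Hence $|I'(\eta)|\le C^N\eta^{p-1}M(\eta)$ and $|I(\eta_0)|\le C^NM(\eta_0)$. The integral in the statement is $I(0)$. $\square$

**Proposition 2.** *Let $Q$ be a patch of covered pixels. For each $k\ge1$ there is a linear operator $\mathcal R_k:L^2(\Omega)\to L^2(D)$, independent of the materials and of norm at most $\max(\lambda,1/\lambda)^{1/2}$, such that every pair (2) satisfies*
$$\|\tilde u-\mathcal R_k(u|_\Omega)\|_{W^{k,\infty}(Q)}\le C^kk!\,.\tag{7}$$

*Proof.* By compactness, choose $J$ so that the conditions defining a covered pixel hold for all $\mathbf z\in Q$ and $\phi\in J$. Take the cutoff $\chi$ with $N=2k+4$.

*Step 1: the operator.* Write $U_l^\phi(\mathbf x)=U_l(\boldsymbol\omega(\phi)^\top\mathbf x)$. By [9], these polynomials span a dense subspace of $L^2(D)$, those with different $l$ are orthogonal, and
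$$\frac{l+1}\pi\int_DU_l^\phi U_l^{\phi_0}=\sum_{|m|\le l,\ m\equiv l\ (2)}e^{im(\phi_0-\phi)} .\tag{8}$$
For $F\in L^2(D)$, put $F_l(\phi)=\frac{l+1}\pi\int_DFU_l^\phi$. With angular integrals over $(-\pi/2,\pi/2)$, equation (8) and Bessel's inequality give
$$\|F\|^2=\sum_l\frac1{l+1}\int|F_l|^2,\qquad \Big\|\frac1\pi\int q(\phi)U_l^\phi\,d\phi\Big\|^2\le\frac1{l+1}\int|q|^2$$
for any square-integrable $q$. Define
$$\mathcal RF(\mathbf z)=\sum_l\frac1\pi\int\chi(\phi)F_l(\phi)\,U_l(\tau_{\mathbf z}(\phi))\,d\phi .\tag{9}$$
Changing variable from $\phi$ to $\psi$ shows that $\|\mathcal R\|^2\le\sup(1/\psi')=\max(\lambda,1/\lambda)$. Let $\mathcal R_k$ be $\mathcal R$ preceded by extension by zero. Then
$$\tilde u-\mathcal R_k(u|_\Omega)=(\tilde u-\mathcal Ru)+\mathcal R(u1_{D\setminus\Omega}),$$
and we bound the two terms separately.

*Step 2: the operator relights each lobe up to a smooth error.* We claim that there are $\kappa<1$ and $\eta_0>0$ with
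$$\tau_{\mathbf z}(\phi+i\eta)\in\mathcal E_{\kappa|\eta|}\qquad(\mathbf z\in Q,\ \phi\in J,\ |\eta|\le\eta_0).\tag{10}$$
By compactness, it suffices to check this locally. Where $\psi'<1$, write $\tau_{\mathbf z}=r\cos(\psi-\zeta)$ with $r\le1$, and use that the ellipse is convex and contains $0$. Where $\|X_{\mathbf z}\|<1$, we have $\tau^2+\tau'^2<1$. There $\arccos\tau$ is analytic, real on the real axis, and has derivative of modulus less than $1$. This proves (10).

Fix $\phi_0\in\Gamma$, and let $e_{l,\phi_0}(\mathbf z)=U_l(\tau_{\mathbf z}(\phi_0))-\mathcal RU_l^{\phi_0}(\mathbf z)$. Expand $\chi\,U_l(\tau_{\mathbf z})$ in the basis $e^{im\phi}$, $m\equiv l\pmod 2$, of $L^2(-\pi/2,\pi/2)$. By (8), $\mathcal RU_l^{\phi_0}(\mathbf z)$ is a partial sum of this expansion at $\phi_0$. So
$$e_{l,\phi_0}(\mathbf z)=\sum_{|m|>l,\ m\equiv l\ (2)}c_m(\mathbf z)e^{im\phi_0},\qquad c_m(\mathbf z)=\frac1\pi\int\chi\,U_l(\tau_{\mathbf z})e^{-im\phi}\,d\phi .$$

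A derivative $\partial^\beta_{\mathbf z}$ of order $j\le k$ replaces $U_l$ by $\boldsymbol\omega(\psi)^\beta U_l^{(j)}$. Markov's inequality [13] gives $|U_l^{(j)}|\le(l+1)^{2j+1}/j!$ on $[-1,1]$. By (10) and Bernstein's growth bound, Lemma 1 applies with $V=-\operatorname{sgn}m$ and
$$M(\eta)=C^k\frac{(l+1)^{2j+1}}{j!}\,e^{-(1-\kappa)|m|\eta}.$$
Taking $p=2j+4$, we obtain
$$|\partial^\beta c_m|\le C^k\frac{(2j+4)!}{j!}\frac{(l+1)^{2j+1}}{|m|^{2j+4}}\le C^kk!\,|m|^{-3}.$$
Thus $\|e_{l,\phi_0}\|_{W^{k,\infty}(Q)}\le C^kk!\,(l+1)^{-2}$.

Expand $g_i=\sum_l g_{il}U_l$ in the weight $\sqrt{1-t^2}$. Then $|g_{il}|\le\|g_i\|_\infty$, and the corresponding ridge expansions converge in $L^2(D)$. Hence $\tilde u-\mathcal Ru=\sum_{i,l}g_{il}e_{l,\phi_i}$, which has norm at most $C^kk!$ in $W^{k,\infty}(Q)$.

*Step 3: unobserved pixels contribute smoothly.* Let $F$ be real, smooth and compactly supported in the interior of $D\setminus\Omega$. Its Radon transform, for $|t|\le1$, is
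$$\mathsf RF(\phi,t)=\sqrt{1-t^2}\,\sum_l\frac{2F_l(\phi)}{l+1}U_l(t).$$
The ramp filter $\Lambda=|\partial_t|$ sends $\sqrt{1-t^2}\,U_l$, extended by zero, to $(l+1)U_l$ on $(-1,1)$. So (9) becomes
$$\mathcal RF(\mathbf z)=\frac1{2\pi}\int\chi(\phi)\,(\Lambda\mathsf RF)(\phi,\tau_{\mathbf z}(\phi))\,d\phi .\tag{11}$$
Approximating the multiplier $|\xi|$ by $|\xi|e^{-\delta|\xi|}$ expresses $\mathcal RF$ as the uniform limit, as $\delta\downarrow0$, of $\int\mathcal K_\delta(\mathbf z,\mathbf x)F(\mathbf x)\,d\mathbf x$. Here
$$\mathcal K_\delta(\mathbf z,\mathbf x)=-\frac1{2\pi^2}\operatorname{Re}\int\chi(\phi)\,(S(\phi)+i\delta)^{-2}\,d\phi .$$

The footprints of $Q$ stay a positive distance from the compact set $D\setminus\Omega$. By (4), at each $\phi\in J$ either $|S|\ge c$ or $|S'|\ge c$. Take $V=S'$, so that $S(Z)=S+i\eta S'^2+O(\eta^2)$. Using the real part in the first case and the imaginary part in the second gives $|S(Z)+i\delta|\ge c\eta$ for small $\eta$, uniformly in $\delta$.

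A $\mathbf z$-derivative of order $j\le k$ changes the integrand to $\pm(j+1)!\,\chi\,\boldsymbol\omega(\psi)^\beta(S+i\delta)^{-j-2}$. Lemma 1 with $p=j+3$ bounds its integral by $C^kk!$. Therefore
$$\|\mathcal RF\|_{W^{k,\infty}(Q)}\le C^kk!\,\|F\|_{L^2}.$$
Balls of $W^{k,\infty}(Q)$ are closed in $L^2(Q)$, so this extends by density to every $F\in L^2(D\setminus\Omega)$. Taking $F=u1_{D\setminus\Omega}$, which is bounded by $2$, completes the proof. $\square$

When $\varepsilon=0$, (7) says that $\tilde u$ is analytic on $Q$, with bounds that do not involve the number of lobes. In the presence of noise, it still lets accuracy spread from one place to another.

**Proposition 3.** *Let $Q_0\subset Q$ be patches of covered pixels. There is $\nu>0$ such that every pair (2) satisfies*
$$\|\tilde u\|_{L^2(Q)}\le C\big(\varepsilon+\|\tilde u\|_{L^2(Q_0)}\big)^\nu .$$

*Proof.* Let $P$ and $P'$ be the intersections of $Q$ with discs of small radius $r$, centered at points of $Q$ at most $r/2$ apart. By convexity, $P\cap P'$ contains a disc of radius $cr$. Hence polynomials $q$ of degree less than $k$ satisfy $\|q\|_{L^2(P')}\le C^k\|q\|_{L^2(P\cap P')}$, with $C$ independent of $r$.

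By (7) and Taylor's theorem, some such $q$ satisfies $\|\tilde u-q\|_{L^2(P')}\le C\varepsilon+(Cr)^k$. It follows that
$$\|\tilde u\|_{L^2(P')}\le C_1^k\big(\varepsilon+\|\tilde u\|_{L^2(P)}\big)+(C_1r)^k\qquad(k\ge1),$$
with $C_1\ge1$ independent of $r$. Fix $r\le1/(2C_1)$, small enough that one such set lies in $Q_0$. Optimizing over $k$, and using $|\tilde u|\le2$, gives
$$\|\tilde u\|_{L^2(P')}\le C\big(\varepsilon+\|\tilde u\|_{L^2(P)}\big)^{\nu_0},\qquad \nu_0=\frac{\log2}{\log(2C_1)} .$$
Finitely many chains of such sets, starting in $Q_0$, cover $Q$. $\square$

### 4.4. Exposed Pixels

Fix a smooth $B\ge0$ supported in $(1,2)$ with $\int B=1$, and let $\Psi(t)=\int B(\xi)\cos(\xi t)\,d\xi$. This is an even Schwartz function with $\Psi(0)=1$.

**Proposition 4.** *Let $\mathbf z_*$ be exposed. There are pairs of materials, indexed by $L\to\infty$, with $O(L)$ smooth, strictly increasing profiles, that form a glint at $\mathbf z_*$ and satisfy $\sup_\Omega|u|=O(L^{-\infty})$. On any patch $Q\subset\tilde\Omega$ containing $\mathbf z_*$, the conclusion of Proposition 2 fails, whatever bounded operator is used.*

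*Proof.* Choose a nonzero smooth $\chi\ge0$ supported in an interval, interior to $\Gamma$, on which $X_{\mathbf z_*}\notin\overline\Omega$. Let $n=C_0L$ for a large integer $C_0$. At each $\phi_j=j/n$ in the support of $\chi$, place
$$g_j(t)=\frac{\chi(\phi_j)}n\,\Psi\big(L(t-\tau_{\mathbf z_*}(\phi_j))\big).$$
The total variations have bounded sum. Since $\tau_{\mathbf z_*}>0$, subtracting $g_j(0)$ changes both images by $O(L^{-\infty})$. By Remark 2, a fixed multiple of the result is a difference of materials.

With $S$ formed from $\mathbf z_*$ and $\mathbf x\in\overline\Omega$, Poisson summation gives
$$u(\mathbf x)=\operatorname{Re}\sum_{m\in\mathbb Z}\iint B(\xi)\chi(\phi)\,e^{i(L\xi S(\phi)-2\pi mn\phi)}\,d\phi\,d\xi .$$
For $m=0$, the gradient of the phase is $L(S,\xi S')$, whose norm is at least $cL$ by (4). For $m\ne0$, its $\phi$-derivative has modulus at least $|m|n$, if $C_0$ is large. Repeated integration by parts gives $u=O(L^{-\infty})$ uniformly on $\Omega$.

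On the other hand,
$$\tilde u(\mathbf z)=\frac1n\sum_j\chi(\phi_j)\,\Psi\big(L\,\boldsymbol\omega(\psi(\phi_j))^\top(\mathbf z-\mathbf z_*)\big).$$
At $\mathbf z_*$ this tends to $\int\chi>0$. At any other $\mathbf z$, the argument of $\Psi$ vanishes for at most one angle, so the sum tends to zero.

Finally, $\tilde u$ has Lipschitz constant $O(L)$, so
$$|\tilde u|\ge c\quad\text{on a subset of $Q$ of area at least } cL^{-2}.\tag{12}$$
Suppose (7) held for $k=1$ with some bounded operator. The remainders would be uniformly Lipschitz and within $O(L^{-\infty})$ of $\tilde u$ in $L^2(Q)$. Since $\tilde u\to0$ in $L^2(Q)$, they would tend to zero uniformly. This contradicts (12). $\square$

### 4.5. Dichromatic Materials

Fix $t_0\in(0,1)$. Call a material *dichromatic* if it has a linear profile on the label $1$, possibly zero, and all its other profiles vanish on $[0,t_0]$. It thus consists of a Lambertian term and any number of lobes of angular radius at most $\arccos t_0$. For this class the smooth ambiguity disappears when the source moves toward the camera.

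**Proposition 5.** *An estimate $\|\tilde u\|_{L^2(Q)}\le C\varepsilon^\nu$ holds for all pairs of dichromatic materials, for some $\nu>0$ and some patch $Q\subset\tilde\Omega$ containing the highlight, if and only if $\tilde\theta\le\theta$. For $\tilde\theta<\theta$, it holds on every patch in the sector (6). Here $C$ and $\nu$ may depend on $t_0$.*

*Proof.* The case $\tilde\theta=\theta$ is trivial. Let $\tilde\theta<\theta$. On the disc of radius $t_0$, only the Lambertian terms contribute to $u$ and $\tilde u$. So their coefficients differ by at most $C\varepsilon$, and $\|\tilde u\|_{L^2(t_0Q)}\le C\varepsilon$. The convex hull of $Q\cup t_0Q$ is a patch in the sector (6). Apply Proposition 3 to it, with $Q_0=t_0Q$.

Let $\tilde\theta>\theta$. In Proposition 4, take $\mathbf z_*=\mathbf z_h$, and support $\chi$ so near $\phi=0$ that $\tau_{\mathbf z_h}>t_0$ there. Multiply each $g_j$ by a fixed smooth function that vanishes on $[0,t_0]$ and equals $1$ near these values of $\tau_{\mathbf z_h}$. This changes both images by $O(L^{-\infty})$. After a fixed scaling, the positive and negative variations of the new $g_j$ define two dichromatic materials. They have $\varepsilon=O(L^{-\infty})$, while $\|\tilde u\|_{L^2(Q)}\ge c/L$ by (12). $\square$

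## 5. Relighting from Exact Data

The glints above leave a very small trace in the input. We now ask whether they can leave none. For $\tilde\theta<\theta$, Propositions 1 and 2 rule this out near the highlight. Exact data turns out to control the highlight well beyond $\tilde\theta=\theta$.

### 5.1. Below the Threshold

**Proposition 6.** *Suppose $0<\Delta<1/2$. There is a neighborhood $Q$ of the highlight in $\tilde\Omega$ such that any two materials with equal images on $\Omega$ satisfy $\|\tilde u\|_{W^{k,\infty}(Q)}\le C^kk!$ for all $k\ge1$.*

*Proof.* Merge terms with equal labels in (2). Differentiating $u=0$, in the sense of distributions, along the level lines of all lobes but the $i$-th shows that $g_i$ is a polynomial on its observed range. Since $\theta\le\pi/2$, we have $\boldsymbol\omega(\phi_i)\in\overline\Omega$, so this range has closure $[0,1]$. The polynomials $p_i(t)=g_i(t\cos\phi_i)$ therefore satisfy
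$$\sum_ip_i(x+ab_iy)\equiv0,\qquad \tilde u(\mathbf z)=\sum_ip_i(G_{\mathbf z}(b_i))\quad\text{on }\tilde\Omega .$$

Write $p_i(t)=\sum_lc_{il}T_l(2t-1)$. Then $\sum_i|c_{il}|\le4$ for each $l$. Differentiating the first identity $m$ times in $y$ at $y=0$ shows that $\sum_ib_i^mp_i$ has degree less than $m$. Hence
$$\sum_ic_{il}\,q(b_i)=0\quad\text{for every polynomial $q$ of degree at most }l.\tag{13}$$

At the highlight, $G_{\mathbf z_h}=w$, with $0<w\le1$ and $1-w^2=\Delta b^2/(1+\tilde a^2b^2)$. So $2w-1=\cos\sigma$, where
$$\sigma(b)=2\arcsin\Big(b\sqrt{\frac{\Delta}{(1+w)(1+\tilde a^2b^2)}}\Big)$$
is real analytic on $[-1,1]$. Since $w(1+\tilde a^2b^2)\ge1$, direct calculation gives
$$(1-b^2)\,\sigma'^2=\frac{(1-b^2)\,w'^2}{w(1-w)}=\frac{\Delta(1-b^2)(1+w)}{w^3(1+\tilde a^2b^2)^3}\le2\Delta<1 .$$
Thus the periodic analytic function $\vartheta\mapsto\sigma(\cos\vartheta)$ has slope at most $\sqrt{2\Delta}$ on the real axis.

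Choose $\sqrt{2\Delta}<\kappa<\kappa_1<1$. For a small fixed $\eta$, the function $2w-1$ maps $\mathcal E_\eta$ into $\mathcal E_{\kappa\eta}$. By continuity, $2G_{\mathbf z}-1$ maps $\mathcal E_\eta$ into $\mathcal E_{\kappa_1\eta}$ for all $\mathbf z$ in a complex neighborhood of $\mathbf z_h$.

For such $\mathbf z$, the function $b\mapsto T_l(2G_{\mathbf z}(b)-1)$ is bounded by $e^{\kappa_1\eta l}$ on $\mathcal E_\eta$. So on $[-1,1]$ it is within $Ce^{-(1-\kappa_1)\eta l}$ of a polynomial of degree at most $l$. By (13), the polynomial $\tilde u$ satisfies
$$|\tilde u(\mathbf z)|\le\sum_l\Big|\sum_ic_{il}T_l(2G_{\mathbf z}(b_i)-1)\Big|\le C\sum_le^{-(1-\kappa_1)\eta l}\le C$$
on this complex neighborhood. Cauchy's estimates finish the proof. $\square$

### 5.2. Above the Threshold

**Proposition 7.** *Suppose $\Delta>1/2$. There are pairs of materials, with smooth, strictly increasing profiles, whose images are exactly equal on $\Omega$ and which form a glint at the highlight.*

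*Proof. Step 1: invisible combinations.* Let $W(b)=\sqrt{1/4+a^2b^2}$ and
$$\xi_b(t)=\frac{t\sqrt{1+a^2b^2}-1/2}{W(b)} .$$
Since $W\ge1/2$ and $\sqrt{1+a^2b^2}\le1/2+W$, the increasing function $\xi_b$ maps $[0,1]$ into $[-1,1]$. Parametrize the labels by $\vartheta\in[0,\pi]$ through $\cos\vartheta=bW(1)/W(b)$. Then $W^{-2}=4(1-a^2\cos^2\vartheta/W(1)^2)$.

A lobe with label $b$ and profile $T_l\circ\xi_b$ has input image
$$T_l\Big(\frac{x-1/2}{W(b)}+\frac{ay}{W(1)}\cos\vartheta\Big).$$
Let $l$ be even. The average of this expression over the labels $\pm b$ is a polynomial of total degree at most $l/2$ in $W^{-2}$ and $\cos^2\vartheta$. It is therefore a polynomial of degree at most $l$ in $\cos\vartheta$.

Take the nodes $\vartheta_j=(j-\frac12)\pi/K$, $1\le j\le K$, with labels $b_j$, and write $\langle\cdot\rangle$ for the mean over them. Suppose the weights $\mu_l(\vartheta_j)$ are symmetric under $b\mapsto-b$, and that $\langle\mu_l\cos m\vartheta\rangle=0$ for $0\le m\le l$. Then the lobes $\mu_l(\vartheta_j)\,T_l\circ\xi_{b_j}$ sum to zero at every input pixel.

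*Step 2: weights tuned to the highlight.* At the relit highlight, the argument of $T_l$ is $\cos\gamma:=(w(b)-1/2)/W(b)$, with $\gamma\in[0,\pi]$. For small $b>0$,
$$\gamma=b\sqrt{2\Delta+4a^2}+O(b^3),\qquad \frac\pi2-\vartheta=b\sqrt{1+4a^2}+O(b^3),$$
and these expansions may be differentiated. Since $\Delta>1/2$, there is an interval of small positive labels on which $|d\gamma/d\vartheta|\ge1+c$ and $0<\gamma<\pi/4$. Choose a nonzero smooth $\chi(\vartheta)\ge0$, symmetric under $b\mapsto-b$, and supported on this interval and its reflection.

For even $l\in[L,2L]$, let $\mu_l^0=\chi\cos(l\gamma)$, and take $K=C_0L$ with $C_0$ a large integer. The functions $\cos m\vartheta$, $0\le m<K$, are orthogonal on the nodes. Let $\mu_l$ be $\mu_l^0$ minus its projection onto those with $m\le l$. These weights satisfy the conditions of Step 1.

The projection is negligible. Indeed, $\langle\mu_l^0\cos m\vartheta\rangle$ is a signed sum of the Fourier cosine coefficients of $\mu_l^0$ at the frequencies $m+2Kq$, $q\in\mathbb Z$. For $0\le m\le l$, the phases $\pm l\gamma+(m+2Kq)\vartheta$ have derivative of modulus at least $cL(1+|q|)$ on the support of $\chi$. For $q=0$ this uses $|d\gamma/d\vartheta|\ge1+c$, and for $q\ne0$ it uses that $C_0$ is large. Integration by parts gives $\mu_l-\mu_l^0=O(L^{-\infty})$ uniformly on the nodes.

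*Step 3: the materials.* On the label $b_j$, place the polynomial profile
$$g_j(t)=\frac1{KL}\sum_{l\text{ even}}B(l/L)\,\mu_l(\vartheta_j)\,T_l(\xi_{b_j}(t)).$$
By Step 1, the input image vanishes identically. In particular $\sum_jg_j(0)=0$, so subtracting $g_j(0)$ from each $g_j$ changes neither image.

By Poisson summation,
$$\Phi_L(\sigma):=\frac1L\sum_{l\text{ even}}B(l/L)\cos l\sigma=\frac12\sum_{q\in\mathbb Z}\Psi(L(\sigma-\pi q)).$$
So $\Phi_L$ is bounded and has bounded variation over a period, uniformly in $L$. It tends to $1/2$ on $\pi\mathbb Z$, and to zero uniformly away from $\pi\mathbb Z$. Writing $\xi_{b_j}(t)=\cos\sigma$ with $\sigma\in[0,\pi]$, we have
$$g_j(t)=\frac{\chi(\vartheta_j)}{2K}\big[\Phi_L(\sigma-\gamma(\vartheta_j))+\Phi_L(\sigma+\gamma(\vartheta_j))\big]+O(L^{-\infty}).$$
The error is also $O(L^{-\infty})$ in total variation. As $\sigma$ is monotonic in $t$, the total variations of the $g_j$ have bounded sum. Remark 2 realizes a fixed multiple of the $g_j-g_j(0)$ as a difference of materials.

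For a relit pixel $\mathbf z$, put $\cos\sigma_{\mathbf z}=(G_{\mathbf z}(b)-1/2)/W(b)$. Before this fixed scaling,
$$\tilde u(\mathbf z)=\tfrac12\big\langle\chi\,[\Phi_L(\sigma_{\mathbf z}-\gamma)+\Phi_L(\sigma_{\mathbf z}+\gamma)]\big\rangle+o(1).$$
At the highlight, $\sigma_{\mathbf z}=\gamma$, and the limit is $\frac1{4\pi}\int_0^\pi\chi>0$.

At any other $\mathbf z=(x,y)$, the condition $\sigma_{\mathbf z}\pm\gamma\in\pi\mathbb Z$ requires
$$x+b\tilde ay=1\qquad\text{or}\qquad x+b\tilde ay+1=1/w(b).$$
The first equation has at most one solution. The second has finitely many, since $1/w$ is analytic and not affine. Hence $\tilde u(\mathbf z)\to0$. $\square$

## 6. Insights and Applications

**Application 1 - Relighting without fitting:** The proof of Proposition 2 uses only the form (2), so it applies to a single material as well as to a difference. Formula (11) is then an algorithm: take the Radon transform of the lit pixels, apply the ramp filter, and backproject along the new lobe directions. On covered patches this recovers the relit image up to the smooth remainder in (7). For $\tilde\theta<\theta$, it amplifies $L^2$ noise by at most $\sqrt{\tan(\theta/2)/\tan(\tilde\theta/2)}$.

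**Application 2 - Choosing the light:** An input lit from $90^\circ$ covers the highlight for every $0<\tilde\theta<90^\circ$, and no smaller input angle does. The two-lobe paint and fabric examples in [2] relight from $86^\circ$ or $88^\circ$ to $55^\circ$, which is the stable direction. For an input at $86^\circ$, condition (6) says that $\mathbf n^\top\tilde{\mathbf s}$ and $\mathbf n^\top\mathbf v$ should agree within a factor of about two.

**Application 3 - Validating a fit:** By Proposition 3, a fit that matches the input, and matches a small covered patch under the new light, is accurate on any larger covered patch containing it. The fit need not have the right directions, or even the right number of lobes.

**The second threshold:** The critical angle for exact data is $2\arctan\sqrt{\tan^2(\theta/2)+1/2}$. It tends to $\arccos(1/3)\approx70.5^\circ$ as $\theta\to0$. It is about $82.5^\circ$ for $\theta=54.7^\circ$, and about $101.5^\circ$ for $\theta=90^\circ$. Between $\theta$ and this angle, exact data excludes glints at the highlight, but arbitrarily small noise can hide them.

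## 7. Discussion and Future Work

In the model (1), fine detail at the highlight transfers stably from oblique light to more frontal light, and not in reverse. Exact data extends its reach to a second explicit angle and no further.

We have not settled the case $\Delta=1/2$ or the boundary of the sector (6). The threshold for exact data is established only at the highlight, and its analogue at other pixels remains open. Our counterexamples use many lobes, so they do not preclude good behavior when a small bound on that number is known. Finally, the thresholds depend on the rule (1) by which lobes follow the source. Other rules lead to other footprints, and it would be useful to learn which rule measured materials obey.
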